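\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\x}{{\bm x}}
\newcommand{\g}{{\bm g}}
\newcommand{\bd}{{\bm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cmin}{c_{\min}}
\newcommand{\db}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\vect}{vec}

\title{A Short Convergence Proof for the Stochastic\\ Alternating Least Squares Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

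\begin{document}
\maketitle

\begin{abstract}
The stochastic alternating least squares (SALS) method fits a sum of rank-one tensors to the mean of a random tensor, one batch of samples at a time. Cao, Das, Oeding, and van Wyk showed that, for bounded data, the gradient of the regularized cost tends to zero in mean square along the iterates. We give a short, self-contained proof of their theorem. It rests on one inequality, which says that any run of consecutive updates lowers the expected cost as a single gradient step would. No bias lemma, martingale theorem, or auxiliary lemma on sequences is needed. The same argument also extends to almost sure convergence and to unbounded data with finite moments.
\end{abstract}

\section{Introduction}

The canonical (CP) decomposition writes a tensor as a sum of rank-one terms and is a basic tool for finding structure in multi-way data \cite{Kolda2009}. Often the tensor of interest is an average, such as a table of word co-occurrence frequencies, and is seen only through a stream of samples. For this setting Maehara, Hayashi, and Kawarabayashi \cite{Maehara2016} introduced the stochastic alternating least squares (SALS) method and showed that its iterates do not diverge. Cao, Das, Oeding, and van Wyk \cite[Theorem 3.15]{Cao2020} then proved that, if the data are bounded, the block gradients of the expected cost tend to zero in mean square from every initial guess. The purpose of this paper is to give a simpler proof of that theorem.

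Two obstacles stand in the way of any proof. First, a sweep of SALS uses the same batch for all blocks. Every block after the first is therefore updated at a point that already depends on the batch, and its search direction is biased. Second, summing the usual one-step descent estimate shows only that $\sum_k k^{-1}\E\|\nabla F(\x^k)\|^2<\infty$, where $F$ is the cost and $\x^k$ the $k$-th iterate. By itself this gives convergence only along a subsequence.

The proof in \cite{Cao2020}, which is the only one for SALS that we know of, treats the obstacles separately. Like the analysis of block stochastic gradient methods by Xu and Yin \cite{Xu2015}, it bounds the conditional bias, here by introducing an independent copy of the batch, and carries this bound through the descent estimate. It then estimates the increments of the squared gradient and applies a lemma on real sequences from \cite{Mairal2013}. Together with the regularity estimates, this takes twelve preparatory lemmas and corollaries. Later simplifications of the general theory, by Orabona \cite{Orabona2020} and by Li and Milzarek \cite{Li2022}, also begin with weighted summability and exclude oscillation by a further argument.

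We remove both obstacles at once. Over an arbitrary run of sweeps $k,\dots,\ell-1$, we replace every search direction by its value at the first point $\x^k$ of the run. These frozen directions are exactly unbiased, and the total error is $O(t^2)$, where $t=\sum_{j=k}^{\ell-1}1/j$. The result is
\[
\E F(\x^\ell)\le \E F(\x^k)-c\,t\,\E\|\nabla F(\x^k)\|^2+Ct^2 .
\]
Runs of one sweep show that $\E F(\x^k)$ converges. Runs with $t\approx\varepsilon$ then show that $\limsup_k\E\|\nabla F(\x^k)\|^2=O(\varepsilon)$.

Grouping iterations by their accumulated step size is a classical idea in stochastic approximation \cite{Bertsekas2000,Kushner2003}. The closest uses we know are the time window estimates of Tadi\'c \cite{Tadic2015} and of Qiu, Ma, and Milzarek \cite{Qiu2024}. Those estimates hold path by path and need an almost sure bound on the noise accumulated in each window. Our observation is that for SALS no such bound is needed: the triangle inequality controls the motion within a window, and the remaining noise enters linearly and has mean zero. Our bound on the iterates is the argument of \cite[Lemma 3.8]{Cao2020} (see also \cite{Maehara2016}), which we prove again in full.

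Section~\ref{sec:problem} fixes the notation and recalls the algorithm. Section~\ref{sec:convergence} contains the whole proof: we note that the search directions are smooth (Section~\ref{sec:regularity}), bound the iterates (Section~\ref{sec:bounded}), and derive the descent inequality and the theorem (Section~\ref{sec:proof}). Section~\ref{sec:extensions}, on which the proof does not depend, gives two extensions and an example. Section~\ref{sec:conclusion} concludes.

\section{Notation and Problem Description}\label{sec:problem}

We work in the setting of \cite{Cao2020}. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector or tensor, and $A\succeq B$ means that $A-B$ is positive semidefinite.

Let $\X$ be a random tensor in $\R^{n_1\times\dots\times n_p}$ with $\E\|\X\|^2<\infty$, and fix a rank $r$. The unknown is $\x=(\x_1,\dots,\x_p)$, where the block $\x_i\in\R^{rn_i}$ lists $r$ vectors $\bm a_{i,1},\dots,\bm a_{i,r}\in\R^{n_i}$. It represents the sum of outer products
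\[
\db{\x}=\sum_{s=1}^r \bm a_{1,s}\circ\dots\circ\bm a_{p,s}.
\]
Given $\lambda>0$, the cost to be minimized is
\begin{equation}\label{eq:cost}
F(\x)=\E f(\x;\X),\qquad\text{where}\quad f(\x;\Y)=\tfrac12\|\Y-\db{\x}\|^2+\tfrac\lambda2\|\x\|^2 .
\end{equation}
Expanding the square gives $F(\x)=f(\x;\E\X)+\frac12\E\|\X-\E\X\|^2$. Thus $F$ is a nonnegative polynomial, and $\nabla F(\x)=\nabla f(\x;\E\X)$.

\subsection{The Stochastic Alternating Least Squares Method}

The tensor $\db{\x}$ is linear in each block. Hence $\vect\db{\x}=B_i(\x)\x_i$ for a matrix $B_i(\x)$ whose entries are polynomials in the other blocks. The Hessian and gradient of $f$ in the $i$-th block are
\[
H_i(\x)=B_i(\x)^TB_i(\x)+\lambda I,\qquad
\nabla_{\x_i}f(\x;\Y)=H_i(\x)\x_i-B_i(\x)^T\vect\Y .
\]
SALS takes damped block Newton steps, opposite to the directions
\begin{equation}\label{eq:direction}
\bd_i(\x;\Y)=H_i(\x)^{-1}\nabla_{\x_i}f(\x;\Y)=\x_i-H_i(\x)^{-1}B_i(\x)^T\vect\Y .
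\end{equation}
The gradient is affine in $\Y$, so averaging it over a batch is the same as evaluating it at the batch mean. The method \cite[Algorithm 2.2]{Cao2020} can therefore be written as Algorithm~\ref{alg:sals}. We call one pass of the outer loop a \emph{sweep}.

\begin{algorithm}[ht]
\caption{Stochastic alternating least squares}\label{alg:sals}
\begin{algorithmic}[1]
\STATE Fix an initial guess $\x^1$
\FOR{$k=1,2,\dots$}
\STATE Let $\Y^k$ be the mean of $m_k$ new independent samples of $\X$, and set $\x^{k,0}=\x^k$
\FOR{$i=1,\dots,p$}
\STATE $\x_i^{k+1}=\x_i^k-\alpha^{k,i}\,\bd_i(\x^{k,i-1};\Y^k)$
\STATE $\x^{k,i}=(\x_1^{k+1},\dots,\x_i^{k+1},\x_{i+1}^k,\dots,\x_p^k)$
\ENDFOR
\STATE $\x^{k+1}=\x^{k,p}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The batch sizes $m_k\ge1$ are arbitrary. As in \cite{Cao2020}, the step sizes satisfy
\begin{equation}\label{eq:steps}
\frac{\cmin}{k}\le\alpha^{k,i}\le\frac2k
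\end{equation}
for some constant $\cmin>0$. Let $\F^k$ be the $\sigma$-algebra generated by the first $k$ batches, with $\F^0$ trivial. The step size $\alpha^{k,i}$ may be prescribed in advance or, more generally, be $\F^{k-1}$-measurable. Then $\x^k$ is $\F^{k-1}$-measurable, and $\E[\Y^k\mid\F^{k-1}]=\E\X$.

\section{Convergence Analysis}\label{sec:convergence}

The proof uses only calculus and the elementary properties of conditional expectation. Inequalities between random variables are meant almost surely.

\subsection{Regularity Estimates}\label{sec:regularity}

The maps $F$, $B_i$, and $H_i$ are polynomial, and $H_i\succeq\lambda I$ is everywhere invertible. By Cramer's rule, $\bd_i$ is smooth in $(\x,\Y)$. Smooth maps are bounded and Lipschitz on compact convex sets. So for any $R,M>0$ there is a constant $L$ such that, for $\x$ in the convex set $K_R=\{\x:\max_i\|\x_i\|\le R\}$, for $\|\Y\|\le M$, and for all $i$,
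\begin{equation}\label{eq:regularity}
\begin{gathered}
\nabla F(\x)\text{ and }\bd_i(\x;\Y)\text{ have norm at most $L$ and are $L$-Lipschitz in }\x,\\
\text{and}\quad H_i(\x)\preceq LI,\quad\text{so that}\quad H_i(\x)^{-1}\succeq L^{-1}I .
\end{gathered}
\end{equation}

\subsection{Boundedness of the Data}\label{sec:bounded}

We make the same assumption as \cite{Cao2020}.

\begin{assumption}[Bounded data]\label{ass:bounded}
For some constant $M>0$, we have $\|\X\|\le M$ almost surely.
\end{assumption}

In particular, every batch mean satisfies $\|\Y^k\|\le M$.

\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{ass:bounded}, all iterates $\x^{k,i}$ lie in $K_R$, where $R=\|\x^1\|+2M/\sqrt\lambda$.
\end{lemma}

\begin{proof}
The vector $\hat{\bm z}=H_i^{-1}B_i^T\vect\Y$ in \eqref{eq:direction} minimizes $\|\vect\Y-B_i\bm z\|^2+\lambda\|\bm z\|^2$. Comparison with $\bm z=\bm 0$ gives $\|\hat{\bm z}\|\le\|\Y\|/\sqrt\lambda$. Hence
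\begin{equation}\label{eq:recursion}
\|\x_i^{k+1}\|\le|1-\alpha^{k,i}|\,\|\x_i^k\|+\alpha^{k,i}\,\|\Y^k\|/\sqrt\lambda .
\end{equation}
Since $0<\alpha^{1,i}\le2$, we get $\|\x_i^2\|\le R$. For $k\ge2$ we have $\alpha^{k,i}\le1$, so by induction the right side is a convex combination of two numbers that are at most $R$.
\end{proof}

From now on, $L$ is the constant of \eqref{eq:regularity} for these values of $R$ and $M$.

\subsection{Convergence}\label{sec:proof}

The next lemma treats any number of sweeps as one step.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass:bounded} hold, and put $c=\cmin/L$ and $C=6p^2L^3$. For all $1\le k<\ell$,
\begin{equation}\label{eq:descent}
\E F(\x^\ell)\le\E F(\x^k)-c\,t\,\E\|\nabla F(\x^k)\|^2+Ct^2,\qquad\text{where}\quad t=\sum_{j=k}^{\ell-1}\frac1j .
\end{equation}
\end{lemma}

\begin{proof}
Write $\g_i=\nabla_{\x_i}F(\x^k)$, and let $\sum_{j,i}$ run over $k\le j<\ell$ and $1\le i\le p$. By \eqref{eq:steps} we have $\sum_{j,i}\alpha^{j,i}\le2pt$. Every direction has norm at most $L$, so
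\begin{equation}\label{eq:motion}
\|\x^{j,i}-\x^k\|\le2pLt\qquad(k\le j<\ell,\ \ 0\le i\le p).
\end{equation}
This includes $\x^\ell=\x^{\ell-1,p}$. We expand $F$ about $\x^k$ by Taylor's theorem, and then freeze each direction at $\x^k$:
\begin{align}
F(\x^\ell)-F(\x^k)
&\le-\sum_{j,i}\alpha^{j,i}\,\g_i^T\bd_i(\x^{j,i-1};\Y^j)+\frac L2(2pLt)^2\nonumber\\
&\le-\sum_{j,i}\alpha^{j,i}\,\g_i^T\bd_i(\x^{k};\Y^j)+Ct^2 .\label{eq:frozen}
\end{align}
Indeed, by \eqref{eq:regularity} and \eqref{eq:motion}, freezing changes each inner product by at most $L^2\cdot2pLt$, and hence the sum by at most $4p^2L^3t^2$.

For $j\ge k$, the quantities $\x^k$, $\g_i$, and $\alpha^{j,i}$ are $\F^{j-1}$-measurable. Since $\bd_i$ is affine in the tensor, conditioning on $\F^{j-1}$ simply replaces $\Y^j$ by $\E\X$:
\[
\E\bigl[\alpha^{j,i}\,\g_i^T\bd_i(\x^k;\Y^j)\bigm|\F^{j-1}\bigr]
=\alpha^{j,i}\,\g_i^TH_i(\x^k)^{-1}\g_i\ \ge\ \frac cj\,\|\g_i\|^2 .
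\]
Taking expectations in \eqref{eq:frozen} now gives \eqref{eq:descent}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:bounded}, for any initial guess, any batch sizes, and any step sizes as in \eqref{eq:steps}, the iterates of Algorithm~\ref{alg:sals} satisfy
\[
\lim_{k\to\infty}\E\|\nabla F(\x^{k,i})\|^2=0,\qquad i=0,1,\dots,p .
\]
In particular, $\E\|\nabla_{\x_i}F(\x^{k,i})\|^2\to0$ for $i=1,\dots,p$, which is \cite[Theorem 3.15]{Cao2020}.
\end{theorem}

\begin{proof}
Put $u_k=\E F(\x^k)\ge0$. Taking $\ell=k+1$ in \eqref{eq:descent} shows that $u_k+C\sum_{j\ge k}j^{-2}$ is nonincreasing. Hence $u_k$ converges.

Now fix $\varepsilon>0$ and take $\ell=\lceil e^\varepsilon k\rceil$. As $k\to\infty$ we have $t\to\varepsilon$ and $u_k-u_\ell\to0$, so \eqref{eq:descent} gives
\[
\limsup_{k\to\infty}\E\|\nabla F(\x^k)\|^2\le\lim_{k\to\infty}\frac{u_k-u_\ell+Ct^2}{c\,t}=\frac{C\varepsilon}{c}.
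\]
Since $\varepsilon$ is arbitrary, $\E\|\nabla F(\x^k)\|^2\to0$. Finally, \eqref{eq:regularity} and \eqref{eq:motion} with $\ell=k+1$ give $\|\nabla F(\x^{k,i})-\nabla F(\x^k)\|\le2pL^2/k$.
\end{proof}

\section{Extensions and an Example}\label{sec:extensions}

The proof of the main theorem is complete. We add two results that come from the same inequality. The first uses two standard facts \cite[Chapter 4]{Durrett2019}: a bounded supermartingale converges almost surely and in $L^1$, and $\E[S\mid\F^k]\to S$ almost surely for every bounded, $\sigma(\bigcup_k\F^k)$-measurable $S$.

\begin{proposition}[Almost sure convergence]
Under the hypotheses of Theorem~\ref{thm:main}, $\nabla F(\x^{k,i})\to\bm0$ almost surely for each $i$.
\end{proposition}

\begin{proof}
Let $S_k=F(\x^k)+C\sum_{j\ge k}j^{-2}$. In the last step of Lemma~\ref{lem:descent}, condition on $\F^{k-1}$ instead of taking expectations. This gives
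\[
c\,t\,\|\nabla F(\x^k)\|^2\le\E[F(\x^k)-F(\x^\ell)\mid\F^{k-1}]+Ct^2 .
\]
The case $\ell=k+1$ shows that $S_k$ is a bounded supermartingale for the filtration $(\F^{k-1})_k$. Its limit $S$ satisfies $\E[S_\ell\mid\F^{k-1}]\ge\E[S\mid\F^{k-1}]$. Since $F(\x^k)-F(\x^\ell)\le S_k-S_\ell$, the conditional expectation in the display is at most $S_k-\E[S\mid\F^{k-1}]$, which tends to zero almost surely. Taking $\ell=\lceil e^\varepsilon k\rceil$ yields $\limsup_k\|\nabla F(\x^k)\|^2\le C\varepsilon/c$ almost surely. Let $\varepsilon\to0$ along a sequence, and pass to $\x^{k,i}$ as before.
\end{proof}

Weakening Assumption~\ref{ass:bounded} is proposed as future work in \cite[Remark 3.10]{Cao2020}. The next result covers, for instance, tensors with Gaussian or Poisson entries.

\begin{proposition}[Unbounded data]
If the step sizes are deterministic, Theorem~\ref{thm:main} remains true when Assumption~\ref{ass:bounded} is replaced by $\E\|\X\|^q<\infty$ for all $q\ge1$.
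\end{proposition}

\begin{proof}
Write $Z=O_*(s)$ if $(\E\|Z\|^q)^{1/q}\le C_q\,s$ for every $q\ge1$, with $C_q$ independent of the iteration indices. Such bounds add by Minkowski's inequality and multiply by H\"older's. We have $\Y^k=O_*(1)$. Taking $L^q$ norms in \eqref{eq:recursion}, the induction of Lemma~\ref{lem:bounded} gives $\x^{k,i}=O_*(1)$.

Since $\det H_i\ge\lambda^{rn_i}$, Cramer's rule shows that $\bd_i$ and its first derivatives grow at most polynomially in $(\x,\Y)$. The same is true of $\nabla F$ and $H_i$. Each use of $L$ in deriving \eqref{eq:motion} and \eqref{eq:frozen} concerns one iterate, or the segment between two iterates, and at most one batch mean. In each such use, $L$ can therefore be replaced by a random variable that is $O_*(1)$. Thus $\x^{j,i}-\x^k=O_*(t)$, and \eqref{eq:frozen} holds with remainder $O_*(t^2)$.

Let $\g^k=\nabla F(\x^k)$, and let $L_k\ge\lambda$ be the largest eigenvalue among $H_1(\x^k),\dots,H_p(\x^k)$. Both are $O_*(1)$. Conditioning as in Lemma~\ref{lem:descent} gives, for some constant $C'$,
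\[
\E F(\x^\ell)\le\E F(\x^k)-\cmin\,t\,\E\bigl[\|\g^k\|^2/L_k\bigr]+C't^2 .
\]
The two choices of $\ell$ in the proof of Theorem~\ref{thm:main} then show that $\E[\|\g^k\|^2/L_k]\to0$. By the Cauchy--Schwarz inequality,
\[
\bigl(\E\|\g^k\|^2\bigr)^2\le\E\bigl[\|\g^k\|^2/L_k\bigr]\;\E\bigl[L_k\|\g^k\|^2\bigr]\to0 .
\]
Finally, $\nabla F(\x^{k,i})-\g^k=O_*(1/k)$.
\end{proof}

The text of \cite{Cao2020} describes its theorem informally as convergence to a local minimizer. The theorem itself asserts stationarity, as ours does, and the stronger reading can fail.

\begin{example}
Take $p=3$, $r=n_1=n_2=n_3=1$, $\X\equiv5$, and $\lambda=4$, so that $F(\x)=\frac12(5-x_1x_2x_3)^2+2\|\x\|^2$. The gradient vanishes at $\x^1=(1,1,1)$, so the algorithm never leaves this point. It is not a local minimizer, because $s\mapsto F(s,s,s)$ has second derivative $-3$ at $s=1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

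The convergence of SALS follows from a bound on its iterates and one descent inequality, applied to runs of two different lengths. Freezing the search directions at the start of a run replaces the bias estimates, the summability argument, the bound on gradient increments, and the sequence lemma of the original proof. Lemma~\ref{lem:descent} uses only that the iterates stay in a compact convex set and that, at a fixed point, each direction is a smooth and unbiased estimate of a preconditioned block gradient. The argument may therefore also be useful for other block stochastic methods that reuse a batch within a sweep.

\end{document}
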